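# The Limits of Causal Knowledge Without Fine Tuning

Claude

*Autonomous unpublished manuscript*

Robins, Scheines, Spirtes and Wasserman (RSSW) showed that causal procedures based on faithfulness can be pointwise but not uniformly consistent. Their counterexamples must be tuned ever more finely as the sample size $n$ grows. We show that tuning is unnecessary. With $O(\log n\log\log n)$ hidden binary variables and at most three parents per variable, the failure occurs throughout a box of parameters of side $1/100$. This order is exact: with a small enough multiple of $\log n\log\log n$ hidden variables, every effect identified under faithfulness can be learned, with error controlled uniformly over graphs and on average over each box.

## 1. INTRODUCTION

Under the faithfulness assumption, independence relations among observed variables sometimes determine a causal effect even when the directed acyclic graph (DAG) is unknown and contains hidden variables (Pearl and Verma 1991; Spirtes, Glymour and Scheines 1993). RSSW (1999, 2003) proved that the resulting procedures cannot be uniformly consistent. At every sample size there is a faithful distribution in which confounding nearly cancels a large effect.

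There is a well known reply. The cancellation must be accurate to about $n^{-1/2}$, and separate mechanisms have no reason to balance so well. If every conditional probability is moved at random by up to one percent, the counterexample disappears for large $n$. This suggests two questions:

(1) Does the impossibility theorem survive when no parameter can be tuned beyond a fixed precision?

(2) If so, how many hidden variables does it need?

The answer to (1) is yes. Theorem 1 gives networks in which *every* point of a box of side $1/100$ is a counterexample. When the parameters are drawn from these boxes, every pointwise consistent procedure errs by more than $1/4$ with probability tending to one.

For binary networks of bounded in-degree, the answer to (2) is $\log n\log\log n$, up to constants. The matching positive result, Theorem 2, needs no time order and applies to every independence pattern. Theorem 3 then classifies all patterns for a treatment, an outcome and pretreatment covariates, a setting that includes both examples of RSSW.

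Zhang and Spirtes (2003) and Spirtes and Zhang (2014) recover uniform consistency by strengthening faithfulness, and Zhao (2026) studies interval lengths under such an assumption. Zhang and Spirtes also observe that, on a fixed graph, sufficiently near violations of faithfulness have small prior probability. Uhler et al. (2013) show that near violations can have large volume in Gaussian models, although a small partial correlation need not cause a large error in an effect. Mooij and Cremers (2015) find by simulation that many hidden variables degrade causal prediction.

The closest precedents for question (1) are Robins and Wasserman (1999) and Kennaway (2015). The former let the number of potential confounders grow with $n$ and ask what a Bayesian should believe after seeing a small correlation. In Theorem 1 the misleading data themselves have probability tending to one. The latter finds robust violations of faithfulness in feedback control systems. Our networks are acyclic and their size is of optimal order.

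Taking the worst case over graphs and the average over perturbations is the idea of smoothed analysis (Spielman and Teng 2004). Our construction uses the noisy majority circuits of von Neumann (1956). The random wiring of logarithmic width, and the converse observation that narrower layers are eventually erased by noise, are adapted from Makur, Mossel and Polyanskiy (2020).

Sections 2 and 3 give definitions. Section 4 contains the impossibility theorem and Section 5 determines its extent. All proofs are in Section 6. We write $X\amalg Z|S$ for conditional independence and $\|P-Q\|=\sum_x|P(x)-Q(x)|$.

## 2. CAUSAL INFERENCE

Fix a set $\mathcal O$ of $d$ binary observed variables, including a treatment $Y$ and an outcome $Z$. We may know a partial time order on $\mathcal O$, possibly empty. A DAG containing $\mathcal O$ is *admissible* if no observed variable is an ancestor of an earlier one. Its other vertices are *hidden*.

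A *model* $M$ is a finite admissible DAG with finite-valued variables and a conditional probability table at each vertex. Its observed law is $P_M$ and its causal effect is
$$\theta(M)=\Pr(Z=1\mid do(Y=1))-\Pr(Z=1\mid do(Y=0)).$$
A *binary network* is a model whose hidden variables are also binary. Its parameter $\eta$ lists the *entries* $\eta_{v,x}=\Pr(v=1\mid pa(v)=x)$, and we write $P_\eta$ and $\theta(\eta)$.

The *pattern* $\mathcal I(G)$ is the set of triples $(u,v,S)$ in $\mathcal O$ for which $S$ d-separates $u$ from $v$ in $G$. Similarly, $\mathcal I(P)$ is the set of triples for which $u\amalg v|S$ under $P$. For a value $s$ of $S$, let $q_{uv|s}(P)$ be the determinant of the $2\times2$ table $P(u=i,v=j,S=s)$. A triple lies in $\mathcal I(P)$ exactly when all its determinants vanish.

Every model on $G$ satisfies $\mathcal I(G)\subset\mathcal I(P_M)$. It is *faithful* if equality holds. A faithful model is *regular* if $P_M$ is positive and every determinant of every triple outside $\mathcal I(G)$ is nonzero. The identified set is
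$$\Theta(P)=\{\theta(M):M\text{ faithful},\ P_M=P\}.$$
A pattern *identifies* $\theta$ if $\Theta(P_M)$ is a single point for every regular $M$ with that pattern.

Call a directed path *hidden* if all its interior vertices are hidden. The *latent projection* of $G$ is a graph on $\mathcal O$. It has $u\to v$ if there is a hidden path from $u$ to $v$, and $u\leftrightarrow v$ if some hidden vertex has hidden paths to both. We use two standard facts.

(F1) $\mathcal I(G)$ depends only on the latent projection, and adding edges to the projection can only shrink it (Pearl and Verma 1991; Evans 2016).

(F2) If $(u,v,S)\notin\mathcal I(G)$, then $u\amalg v|S$ fails in some binary network on $G$ (Meek 1995; Boeken, Forré and Mooij 2026, Lemma 2 and its proof).

By relabeling the values of $S$ in (F2), each determinant of such a triple is a nonzero polynomial in $\eta$. Hence almost every binary network on $G$ is regular. If $G$ has $N$ vertices, these polynomials have integer coefficients, degree at most 2 in each entry, and total degree at most $2N$.

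## 3. CONSISTENT PROCEDURES

A *procedure* maps $n$ i.i.d. observations to a set $R_n\subset[-1,1]$. This covers point estimates, confidence regions, and tests that report either "no effect" or "no decision." The last answer is $R_n=[-1,1]$.

DEFINITION 1. A procedure is **pointwise consistent** on a pattern $\mathcal I$ if, for every regular model $M$ with that pattern and every $\epsilon>0$,
$$P_M^n\big(\emptyset\ne R_n\subset[\theta(M)-\epsilon,\theta(M)+\epsilon]\big)\to1.$$

A *box of side* $\sigma\in(0,1]$ is a product of subintervals of $[0,1]$ of length $\sigma$, one for each entry. A prior $\pi$ on $\eta$ is *$\sigma$-diffuse* if the entries are independent, with densities at most $1/\sigma$. The uniform distribution on a box is the main example. The parameter is drawn once, and the whole sample is then drawn from $P_\eta$.

DEFINITION 2. Let $\mathcal C_n$ be a class of pairs $(G,\pi)$. A procedure is **uniformly consistent** over $\mathcal C_n$ if, for every $\delta>0$,
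$$\sup_{(G,\pi)\in\mathcal C_n}\int P_\eta^n\big(\operatorname{dist}(\theta(\eta),R_n)>\delta\big)\,d\pi(\eta)\to0.$$

With point masses for priors, this is the usual worst case requirement. Diffuse priors weaken the requirement, so they make an impossibility theorem stronger. Never deciding satisfies Definition 2. The question is whether one procedure can satisfy both definitions.

## 4. NON-EXISTENCE OF UNIFORMLY CONSISTENT PROCEDURES WITHOUT FINE TUNING

**4.1. Three Variables.** Suppose that $X$, $Y$, $Z$ are time ordered and that $X\amalg Z$ is the only independence. Under faithfulness $\theta=0$. Indeed, $X$ and $Y$ have a common ancestor, possibly $X$ itself, so a directed path from $Y$ to $Z$ would d-connect $X$ and $Z$.

Now let a hidden coin $U$ divide the population. When $U=0$, $X$ affects $Y$ but $Y$ does not affect $Z$. When $U=1$, $Y$ affects $Z$ but $X$ does not affect $Y$. Then $X\amalg Z$, although $\theta$ may be large.

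As described, this is still fine tuning, since "does not affect" is an equality between entries. But the equality can be enforced by the graph. We pass each signal through $m$ noisy gates controlled by $U$. Closed gates reduce its influence exponentially in $m$, whatever their exact entries. When the gates are open, majority votes among $O(\log m)$ copies preserve the signal.

**4.2. General Patterns.** Call $\mathcal I$ *confoundable* if $\mathcal I=\mathcal I(G_0)$ for some $G_0$ whose projection contains $Y\leftrightarrow Z$ and which remains an admissible DAG when $Y\to Z$ is added. The pattern above is confoundable, with $G_0$ equal to $X\to Y\leftarrow U\to Z$.

THEOREM 1. *Let $\mathcal I$ be confoundable. There is a constant $C$ such that, for every $m\ge2$, there are an admissible DAG $G_m$ of in-degree at most 3 with at most $Cm\log m$ hidden vertices, and a box $\mathcal B_m$ of side $1/100$, with the following properties.*

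*(i) For every $\eta\in\mathcal B_m$ there is a regular model $M$ with pattern $\mathcal I$ such that*
$$\|P_\eta-P_M\|<e^{-2m}\qquad\text{and}\qquad\theta(\eta)>\theta(M)+1/3.$$

*(ii) Fix $\sigma\le1/100$. Let $m=\lceil\log n\rceil$ and let $\pi_n$ be any $\sigma$-diffuse prior supported in $\mathcal B_m$. Every procedure that is pointwise consistent on $\mathcal I$ satisfies*
$$\int P_\eta^n\big(\operatorname{dist}(\theta(\eta),R_n)>1/4\big)\,d\pi_n(\eta)\to1.$$

Consider a test of size $\alpha$ over the faithful models with the pattern of Section 4.1, all of which have $\theta=0$. By (i), its power is at most $\alpha+1/n$ at every point of $\mathcal B_{\lceil\log n\rceil}$, although $\theta>1/3$ throughout the box. The graphs and boxes do not depend on the test.

Remark: It is the side of the box that stays fixed, not its volume. The theorem makes no claim about the uniform prior on the whole parameter cube.

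## 5. CONFIDENCE REGIONS AND THE NUMBER OF HIDDEN VARIABLES

**5.1. Few Hidden Variables.** The next result shows that the networks in Theorem 1 are as small as possible, up to a constant factor.

THEOREM 2. *There is a procedure $R_n$, depending only on $\mathcal O$, the pair $(Y,Z)$ and the time order, with the following properties.*

*(i) If $P$ is the law of a faithful model and $\epsilon>0$, then with probability tending to one $R_n$ contains $\Theta(P)$ and lies within $\epsilon$ of it.*

*(ii) For every $\sigma$ and $\Delta$ there is $c>0$ such that*
$$\sup_{(G,\pi)}\int P_\eta^n(\theta(\eta)\notin R_n)\,d\pi(\eta)\to0,\tag{1}$$
*where $\pi$ is $\sigma$-diffuse and $G$ has in-degree at most $\Delta$ and at most $c\log n\log\log n$ hidden vertices.*

*(iii) For every $\sigma$ there is $c>0$ such that (1) holds with no bound on the in-degree and at most $c\log n$ hidden vertices.*

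COROLLARY 1. *Let $\mathcal I$ be confoundable and identify $\theta$, and let $\Delta\ge3$ and $\sigma\le1/100$. Let $\mathcal C_n$ consist of the $\sigma$-diffuse priors on binary networks with in-degree at most $\Delta$ and at most $k_n$ hidden vertices. There are $c,C>0$ such that a procedure satisfying Definitions 1 and 2 exists if $k_n\le c\log n\log\log n$, and none exists if $k_n\ge C\log n\log\log n$.*

The proof of (ii) does not recover the true pattern, which may contain undetectably weak connections. It shows that these connections can be removed with little change in either $P$ or $\theta$.

**5.2. Pretreatment Covariates.** Now suppose that $Y$ precedes $Z$ and that all other observed variables, the *covariates*, precede $Y$. Consider two conditions on a pattern.

(a) $(Y,Z,S)\in\mathcal I$ for some set $S$ of covariates.

(b) $(X,Z,S\cup\{Y\})\in\mathcal I$ and $(X,Y,S)\notin\mathcal I$ for some covariate $X$ and some set $S$ of other covariates.

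With $S=\emptyset$, these are Cases 1 and 2 of RSSW. Conditions (a) and (b), and the inference in Section 4.1, are versions of the rules of Entner, Hoyer and Spirtes (2013).

THEOREM 3. *In this setting, let $\mathcal I$ identify $\theta$, and let $\Delta\ge3$ and $\sigma\le1/100$. There are $c,C>0$ for which Table 1 states whether some procedure is both pointwise consistent on $\mathcal I$ and uniformly consistent over the indicated class.*

| Priors | In-degree | Hidden variables allowed | (a) or (b) holds | Neither holds |
|---|---|---|---|---|
| faithful point masses | any | one or more | × | × |
| $\sigma$-diffuse | any | $c\log n$ | √ | √ |
| $\sigma$-diffuse | any | $C\log n$ or more | × | × |
| $\sigma$-diffuse | $\le\Delta$ | $c\log n\log\log n$ | √ | √ |
| $\sigma$-diffuse | $\le\Delta$ | $C\log n\log\log n$ up to unlimited | √ | × |

Table 1. √ means that a procedure exists and × that none does.

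The first row is the conclusion of RSSW, included for comparison. The third row shows that their own two cases need no fine tuning if in-degrees may grow. The last row separates these cases from that of Section 4.1. Its positive entry holds in a finite sample form.

PROPOSITION 1. *In this setting, fix $\sigma$, $\Delta$ and $\alpha\in(0,1)$. There is a region $R_n$ with average coverage at least $1-\alpha$ for every $n$, every graph of in-degree at most $\Delta$ and every $\sigma$-diffuse prior. At each regular model $M$ satisfying (a) or (b), all points of $R_n$ are within $O_P(n^{-1/2})$ of $\theta(M)$.*

We have not optimized the constants, and we leave open the analogue of the last row when there are observed mediators.

## 6. PROOFS

Put $p=1/100$. A Boolean circuit becomes a binary network when the truth table of each gate is replaced by a probability table.

LEMMA 1. *For $m\ge2$ there is a circuit with inputs $V,U$ and $O(m\log m)$ gates, each with at most three inputs, whose output is $T=J\wedge U$ for a gate $J$, with the following properties. Whenever all entries are within $p$ of the truth tables,*

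*(i) $\Pr(J=T=V\mid V,U=1)\ge0.9$;*

*(ii) $|\Pr(T=1\mid V=1,U=0)-\Pr(T=1\mid V=0,U=0)|\le0.03^m$.*

We call this circuit a *switch* with input $V$ and control $U$. It is open when $U=1$ and closed when $U=0$.

**Proof.** Let $w=\lceil200\log(20m)\rceil$, and let $T_{0,1},\ldots,T_{0,w}$ all denote $V$. For $1\le j\le m$ and $1\le i\le w$, let $J_{j,i}$ be the majority of three of $T_{j-1,1},\ldots,T_{j-1,w}$, and let $T_{j,i}=J_{j,i}\wedge U$. For now, choose all these inputs independently and uniformly, with replacement. Set $J=J_{m,1}$ and $T=T_{m,1}$.

Give each gate an independent uniform variable $\xi$. Let the gate depart from its truth table when $\xi$ is below the error probability of the current row. Call it *faulty* if $\xi<p$. Call $(j,i)$ *suspect* if $J_{j,i}$ or $T_{j,i}$ is faulty, or if at least two of its three chosen inputs are suspect. Nothing in layer 0 is suspect. This definition involves neither the entries nor $V$. When $U=1$, induction shows that $J_{j,i}=T_{j,i}=V$ at every position that is not suspect.

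Condition on the layers before $j$, and suppose that at most a tenth of layer $j-1$ is suspect. The positions in layer $j$ are then independently suspect with probability at most $2p+3(0.1)^2=0.05$. By Hoeffding's inequality, more than a tenth of them are suspect with probability at most $e^{-w/200}$. So $(m,1)$ is suspect with probability at most $me^{-w/200}+0.05\le0.1$. Some fixed wiring also satisfies this bound. For that wiring, (i) holds for all the allowed entries.

For (ii), set $U=0$ and couple the runs with $V=0$ and $V=1$ by letting each gate output $1\{\xi\le\text{current entry}\}$. Let $\epsilon_j$ be the largest probability of disagreement at any $T_{j,i}$. The runs disagree at $J_{j,i}$ with probability at most $3\epsilon_{j-1}$. Both relevant entries of $T_{j,i}$ lie in $[0,p]$, so $\epsilon_j\le3p\epsilon_{j-1}$. Since $\epsilon_0=1$, (ii) follows. □

**Proof of Theorem 1.**

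*Step 1: the network.* Take $G_0$ from the definition of confoundability. Whenever a vertex has more than two parents, route two of them through a new hidden vertex. This preserves the projection, so we may assume that $G_0$ has in-degree at most 2.

Introduce hidden vertices $Y^\circ$ and $Z^\circ$, which take over the parents of $Y$ and $Z$. The children of $Y$ and $Z$ stay attached to $Y$ and $Z$. Add a hidden root $U$ and two switches:

- one with input $Y^\circ$, control $1-U$ and output $A$;
- one with input $Y$, control $U$ and output $B$.

Give $Y$ the parents $A,U$, and give $Z$ the parents $Z^\circ,B,U$. This is $G_m$. It is acyclic and has the same ancestral relations on $\mathcal O$ as $G_0$ with $Y\to Z$ added, so it is admissible. Its size and in-degree are as stated.

Define $\mathcal B_m$ as follows. The switch entries are within $p$ of their truth tables, and $\Pr(U=1)\in[1/2,1/2+p]$. The entries of $Z$ are within $p$ of the rule "copy $B$ if $U=1$, and copy $Z^\circ$ if $U=0$." For the remaining entries choose any intervals of length $p$.

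*Step 2: idealization.* Sum out all switch gates other than $A$ and $B$. This leaves a network on a graph that does not depend on $m$. In it, $A$ and $B$ each have two open entries and two closed entries.

For each switch, replace the closed entry for input 1 by the closed entry for input 0. The resulting *ideal network* has a parameter $\zeta=\zeta(\eta)\in[0,1]^r$. Here $r$ is fixed, and each switch contributes three coordinates. Let $Q_\zeta$ be its observed law. By Lemma 1(ii), the two networks can be coupled to agree with probability at least $1-2(0.03)^m$. Therefore
$$\|P_\eta-Q_\zeta\|\le4(0.03)^m<e^{-2m}.\tag{2}$$
Under an intervention on $Y$ only the second switch matters, so the effects differ by at most $0.03^m$.

*Step 3: a twin with pattern $\mathcal I$.* For any $\zeta\in[0,1]^r$, sum out $A$ in the ideal network. The factors for $Y$ and $B$ take the form
$$\Pr(y,b\mid y^\circ,U=1)=g_1(y,b),\qquad\Pr(y,b\mid y^\circ,U=0)=g_0(y\mid y^\circ)\,h_0(b).$$
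Replace $U$ and $B$ by a single hidden root $U^*=(U,Y',B')$. Given $U=1$, draw $(Y',B')$ from $g_1$. Given $U=0$, set $Y'=0$ and draw $B'$ from $h_0$. Let $Y=Y'$ when $U=1$, and draw $Y$ from $g_0(\cdot\mid Y^\circ)$ otherwise. Let $Z$ use its old table, with $B'$ in place of $B$.

This model, $M_\zeta$, has observed law $Q_\zeta$. Its graph is $G_0$, with $Y$ and $Z$ split into $Y^\circ\to Y$ and $Z^\circ\to Z$, together with $Y\leftarrow U^*\to Z$. The projection of $G_0$ already contains $Y\leftrightarrow Z$, so the pattern is $\mathcal I$ by (F1).

Both $Q_\zeta$ and $\theta(M_\zeta)$ are polynomial in $\zeta$. If $\Pr(U=1)=0$ and we impose $A=Y^\circ$, $Y=A$ and $Z=Z^\circ$ when $U=0$, we recover the law of any binary network on $G_0$. By (F2), every determinant of a triple outside $\mathcal I$ is thus a nonzero polynomial in $\zeta$. Hence $M_\zeta$ is regular for almost every $\zeta$.

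*Step 4: the effects.* Let $\zeta=\zeta(\eta)$ with $\eta\in\mathcal B_m$. Given $U=0$, the ideal network and its twin have the same effect.

Given $U=1$ and $do(Y=y)$, the ideal network has $Z=y$ with probability at least $0.89$. Its conditional effect is therefore at least $0.78$. In the twin, the intervention does not change $b=\Pr(B'=1\mid U=1)$. For both values of $y$, the conditional probability of $Z=1$ lies in $[(1-p)b,(1-p)b+p]$, so the conditional effect is at most $0.01$. Consequently
$$\theta(\eta)-\theta(M_\zeta)\ge0.77/2-0.03^m>1/3.\tag{3}$$
Inequalities (2) and (3) are strict. Moving $\zeta$ slightly to make $M_\zeta$ regular proves (i).

*Step 5: averaging.* We claim that under $\pi_n$ the density of $\zeta(\eta)$ is at most $7\sigma^{-r}$. Condition on all switch entries except those of the two output gates. In either switch, let $\rho_v=\Pr(J=1\mid\text{input }v,\text{ open})$. The two open coordinates of $\zeta$ are the image of the two open entries of the output gate under
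$$\begin{pmatrix}1-\rho_0&\rho_0\\1-\rho_1&\rho_1\end{pmatrix}.$$
By Lemma 1(i), the determinant is at least $0.8$. The closed coordinate is a fixed convex combination of the two closed entries. One weight is at least $1/2$, so its density is at most $2/\sigma$. These blocks and the remaining coordinates are conditionally independent. The density is thus at most $(2/0.8)^2\sigma^{-r}$, which proves the claim.

Let $\psi_n(\zeta)$ be the $Q_\zeta^n$-probability that $R_n$ has a point farther than $1/12$ from $\theta(M_\zeta)$. Pointwise consistency gives $\psi_n\to0$ almost everywhere. By (2) and (3),
$$\int P_\eta^n\big(\operatorname{dist}(\theta(\eta),R_n)\le1/4\big)\,d\pi_n\le ne^{-2m}+7\sigma^{-r}\int_{[0,1]^r}\psi_n(\zeta)\,d\zeta.$$
The first term is at most $1/n$, and the second tends to zero by dominated convergence. □

The next lemma is an elementary relative of the inequality of Carbery and Wright (2001).

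LEMMA 2. *Let $\eta\in[0,1]^r$ be $\sigma$-diffuse, and let $q$ be a nonzero polynomial of degree at most 2 in each variable.*

*(i) $E|q(\eta)|^{-1/4}\le(4/\sigma)^r|q(t)|^{-1/4}$ for every $t\in[0,1]^r$.*

*(ii) If $q$ has integer coefficients and total degree at most $D$, then $E|q(\eta)|^{-1/4}\le(4/\sigma)^D$.*

**Proof.** First let $g(x)=\lambda\prod_i(x-z_i)$ have at most two complex roots. Let $z_i'$ be the point of $[0,1]$ nearest to $z_i$. Since $\int_0^1|x-z_i'|^{-1/2}dx\le2\sqrt2$, the Cauchy–Schwarz inequality gives $\int_0^1\prod_i|x-z_i'|^{-1/4}dx\le2\sqrt2$. For $x,t\in[0,1]$,
$$|x-z_i|\ge|x-z_i'|,\qquad\frac{|t-z_i|}{|x-z_i|}\le1+\frac1{|x-z_i|}\le\frac2{|x-z_i'|}.$$
So, for one $\sigma$-diffuse variable, $E|g|^{-1/4}$ is bounded both by $(4/\sigma)|g(t)|^{-1/4}$ and by $(4/\sigma)|\lambda|^{-1/4}$.

Applying the first bound to each coordinate in turn proves (i). For (ii), apply the second bound to a variable that occurs in $q$. Its leading coefficient is a nonzero integer polynomial in the other variables, of total degree at most $D-1$. Induction ends at a nonzero integer. □

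**Proof of Theorem 2.**

*Step 1: the procedure.* A *scheme* is an admissible DAG whose hidden vertices are roots with distinct nonempty sets of children. There are finitely many schemes. For a scheme $\Gamma$, let $K_\Gamma$ be the set of pairs $(P_M,\theta(M))$ over models on $\Gamma$ in which each observed variable is a function of its parents.

The set $K_\Gamma$ is compact, by an argument of Rosset, Gisin and Wolfe (2018). The pair $(P_M,\theta(M))$ is an average, over the values of any one hidden root, of vectors in $\mathbb R^{2^d+1}$. By Carathéodory's theorem, each root in turn can be reduced to $2^d+2$ values. There then remain finitely many choices of functions, and the laws of the roots range over compact simplices.

Let $\hat P$ be the empirical law. Let $\hat{\mathcal I}$ be the set of triples all of whose determinants at $\hat P$ have absolute value at most $n^{-1/3}$. Put $\tau\in[-1,1]$ in $R_n$ if there are a scheme $\Gamma$ and a pair $(P',\theta')\in K_\Gamma$ with
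$$\hat{\mathcal I}\subset\mathcal I(\Gamma),\qquad\|P'-\hat P\|\le1/\log n,\qquad|\tau-\theta'|\le1/\log n.\tag{4}$$
For every $P$ we have $E\|\hat P-P\|\le(2^d/n)^{1/2}$. We may therefore work on the event $\|\hat P-P\|\le n^{-1/3}$, whose probability tends to one uniformly. Note also that $|q(\hat P)-q(P)|\le\|\hat P-P\|$ for every determinant $q$.

*Step 2: truncation.* Represent a model on $G$ by independent random functions $f_v$ from parent values to values of $v$. In a binary network, use $f_v(x)=1\{\xi_v\le\eta_{v,x}\}$ with $\xi_v$ uniform. For observed $v$ and any $u\neq v$, let $\ell(u,v)$ be the length of the shortest hidden path from $u$ to $v$, or $\infty$ if there is none.

Given $L\ge1$, define a new equation for each observed $v$. Evaluate $f_v$ and the functions $f_h$ of the hidden vertices with $\ell(h,v)\le L$, in topological order. Use the observed $u$ with $\ell(u,v)\le L$ as inputs, and substitute a fixed value for every other parent. Then group the random functions according to the set of observed variables whose equations use them.

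This gives a model on a scheme $\Gamma_L$. Denote its law and effect by $(P_L,\theta_L)\in K_{\Gamma_L}$. The projection of $\Gamma_L$ has $u\to v$ exactly when $\ell(u,v)\le L$. It has $u\leftrightarrow v$ exactly when $\ell(h,u)\le L$ and $\ell(h,v)\le L$ for some hidden $h$. If $L$ exceeds the number of vertices, the projection, the law and the effect are unchanged. We then write $\Gamma_\infty$.

*Step 3: proof of (i).* For fixed $P$ and large $n$, we have $\hat{\mathcal I}=\mathcal I(P)$ on our event. Using $\Gamma_\infty$ in (4) for each faithful model with law $P$ gives $\Theta(P)\subset R_n$.

Let $K$ be the union of the $K_\Gamma$ with $\mathcal I(\Gamma)\supset\mathcal I(P)$. A model on such a scheme with law $P$ is faithful, so $(P,\theta')\in K$ implies $\theta'\in\Theta(P)$. By compactness of $K$, if $(P',\theta')\in K$ and $P'$ is close enough to $P$, then $\theta'$ is within $\epsilon/2$ of $\Theta(P)$. This proves (i).

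*Step 4: proof of (iii).* Let $G$ have $k\le\log n/(48\log(4/\sigma))$ hidden vertices. For a determinant $q$ of a triple outside $\mathcal I(G)$, Lemma 2(ii) and Markov's inequality give
$$\pi\big(|q(P_\eta)|\le2n^{-1/3}\big)\le2n^{-1/12}(4/\sigma)^{2(k+d)}=O(n^{-1/24}).$$
The number of triples is fixed, so $\hat{\mathcal I}\subset\mathcal I(G)$ with probability tending to one uniformly. Then (4) holds with $\Gamma_\infty$ and $\tau=\theta(\eta)$.

*Step 5: short connections are detected.* For (ii), set
$$L=\lfloor\kappa\log n\rfloor,\qquad\kappa=\{48d^22^\Delta\log(8/\sigma)\}^{-1}.$$
For each edge of the projection of $\Gamma_L$, choose the one or two hidden paths of length at most $L$ in $G$ that witness it. Let $G'$ be the union of these paths and $\mathcal O$. It has $N\le d+3\binom d2L\le2d^2L$ vertices. By (F1), $\mathcal I(G')\subset\mathcal I(\Gamma_L)$.

Let $q$ be a determinant of a triple outside $\mathcal I(\Gamma_L)$. For networks on $G'$ it is a nonzero polynomial of degree at most 2 in each entry. It is therefore nonzero at some point with all entries in $\{0,1/2,1\}$. At that point all probabilities are multiples of $2^{-N}$, so $|q|\ge4^{-N}$.

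Return to $G$, and condition on the tables of all vertices outside $G'$. At most $2^\Delta N$ entries remain. They can be set to ignore all arrows not in $G'$ and to reproduce the network just found, whatever the other tables are. Lemma 2(i) now gives
$$\pi\big(|q(P_\eta)|\le2n^{-1/3}\big)\le2n^{-1/12}(4/\sigma)^{2^\Delta N}4^{N/4}\le2n^{-1/12}(8/\sigma)^{2^\Delta N}\le2n^{-1/24}.$$
Hence $\hat{\mathcal I}\subset\mathcal I(\Gamma_L)$ with probability tending to one uniformly.

*Step 6: long connections do not matter.* Call a hidden vertex $h$ *frozen* if $\xi_h\le\min_x\eta_{h,x}$, in which case $f_h$ is constant. With probability at least $1/2$, all entries of $h$ exceed $\sigma2^{-\Delta-1}$. Under the joint law of $\eta$ and $\xi$, vertices are thus frozen independently, each with probability at least $\gamma=\sigma2^{-\Delta-2}$.

Fix an observed $v$, and let layer $j$ consist of the hidden $h$ with $\ell(h,v)=j$. Regard $v$ as layer 0. Every parent $u$ of a vertex in layer $i$ has $\ell(u,v)\le i+1$. Suppose that some layer $j$ with $1\le j\le L$ is entirely frozen, or empty. Induction in topological order over layers $0,\ldots,j$ shows that the truncated and the original equation for $v$ are then the same function of the observed variables.

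Let $w_j$ be the size of layer $j$. The layers are disjoint, so $\sum_{j\ge1}w_j\le k$, the number of hidden vertices. By independence and Jensen's inequality, the probability that there is no such layer is at most
$$\prod_{j=1}^L(1-\gamma^{w_j})\le\exp\Big(-\sum_{j=1}^L\gamma^{w_j}\Big)\le\exp(-L\gamma^{k/L}).$$
Take $c=\kappa/(3\log(1/\gamma))$. If $k\le c\log n\log\log n$ and $n$ is large, then $\gamma^{k/L}\ge L^{-1/2}$.

Let $\beta(\eta)$ be the probability, given $\eta$, that some observed variable has no such layer. We have shown that $E\beta\le de^{-\sqrt L}$. Outside this event the two models agree, with or without an intervention on $Y$. So $\|P_L-P_\eta\|\le2\beta$ and $|\theta_L-\theta(\eta)|\le2\beta$. Finally,
$$\pi\big(\beta>1/(4\log n)\big)\le4d(\log n)e^{-\sqrt L}\to0.$$
Together with Step 5, this shows that (4) holds for $\Gamma_L$ and $\tau=\theta(\eta)$ with probability tending to one uniformly. □

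Corollary 1 follows from Theorem 1(ii) and Theorem 2(i) and (ii).

**Proof of Proposition 1.** Condition on all tables except that of $Y$. Let $P^t$ be the observed law when this table is replaced by $t$, and let $P$ be the actual law. There are at most $d^23^d$ determinants. Put $H=\{2d^23^d(4/\sigma)^{2^\Delta}/\alpha\}^4$. By Lemma 2(i) and a union bound, with probability at least $1-\alpha/2$,
$$\max_t|q(P^t)|\le H|q(P)|\quad\text{for every determinant }q.\tag{5}$$
We deduce two bounds from (5), each asserted only when its denominators are nonzero. The law of the covariates does not depend on $t$. So, for any set $S$ of covariates,
$$\theta=\sum_sP(s)(\nu_{1s}-\nu_{0s}),\qquad\nu_{ys}=\Pr(Z=1\mid S=s,do(Y=y)).$$

First take $t\equiv1/2$. Then $q_{YZ|s}(P^t)=P(s)^2(\nu_{1s}-\nu_{0s})/4$, and hence
$$|\theta|\le4H\sum_s\frac{|q_{YZ|s}(P)|}{P(s)}.\tag{6}$$

Next fix a covariate $X\notin S$ and values $y,s$. Write $q=q_{XZ|y,s}(P)$ and $\mu_{ys}=P(Z=1\mid y,s)$. Let $D_1$ and $D_2$ be the unnormalized $(X,Z)$ tables on $\{Y=y,S=s\}$ under $P$ and under $do(Y=y)$. Their masses are $m_1=P(y,s)$ and $m_2=P(s)$, with $m_1\le m_2\le1$.

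The intervention corresponds to $t\equiv y$, and $P^t$ is affine in $t$. Thus (5) gives $|\det D_2|\le H|q|$ and $|\det(D_1+D_2)|\le4H|q|$. A determinant is the squared mass of its table times the covariance, so the law of total covariance gives
$$\det(D_1+D_2)=(m_1+m_2)\Big(\frac{\det D_1}{m_1}+\frac{\det D_2}{m_2}\Big)+m_1m_2\{P(X=1|y,s)-P(X=1|s)\}(\mu_{ys}-\nu_{ys}).$$
The coefficient of $\mu_{ys}-\nu_{ys}$ equals $\pm q_{XY|s}(P)$. It follows that
$$|q_{XY|s}(P)|\,|\mu_{ys}-\nu_{ys}|\le4H|q|+2|q|/m_1+2H|q|\le8H|q|/m_1.$$
Summing over $y$ and $s$,
$$\Big|\theta-\sum_sP(s)(\mu_{1s}-\mu_{0s})\Big|\le8H\sum_{y,s}\frac{|q_{XZ|y,s}(P)|}{P(y,s)\,|q_{XY|s}(P)|}.\tag{7}$$

Put $\tau\in[-1,1]$ in $R_n$ if some law $P'$ with $\|P'-\hat P\|\le(2/\alpha)(2^d/n)^{1/2}$ satisfies, together with $\tau$, every instance of (6) and (7) with nonzero denominators. By Markov's inequality, $P$ lies in this ball with probability at least $1-\alpha/2$. This proves the coverage claim.

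Now let $M$ be regular and satisfy (a) or (b). The determinants of triples in its pattern vanish for every $t$, and the others are nonzero at $P_M$. So (5) holds for all sufficiently large $H$. The corresponding instance of (6) or (7) has nonzero denominators and right side zero at $P_M$. It therefore describes an interval whose center is $\theta(M)$ at $P_M$. Near $P_M$ the center is Lipschitz in $P'$, and the radius is $O(H\|P'-P_M\|)$. Every point of $R_n$ is thus within $O_P(\alpha^{-5}n^{-1/2})$ of $\theta(M)$. □

**Proof of Theorem 3.**

*Rows 2 and 4* follow from Theorem 2.

*Row 5, when (a) or (b) holds.* Use the region of Proposition 1 with $\alpha=1/\log n$. Its coverage tends to one uniformly. At a regular model with pattern $\mathcal I$, (5) holds for large $n$. Hence the region contains $\theta(M)$ with probability tending to one, and the last bound above shows that it shrinks to $\theta(M)$.

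*Row 5, when neither holds.* By Theorem 1, it suffices to show that $\mathcal I$ is confoundable. Since $Z$ comes last, adding $Y\to Z$ always preserves admissibility. We use two published results.

First, each DAG determines a maximal ancestral graph (MAG) on $\mathcal O$ with the same separations and ancestral relations. Two vertices are adjacent in it exactly when no observed set separates them. Replacing each bidirected edge by a hidden common parent gives a DAG with the same MAG (Richardson and Spirtes 2002).

Second, an edge $Y\to Z$ of a MAG is called *visible* if there are a vertex $X$ not adjacent to $Z$ and a path $X\,{*\!\!\to}\,V_1\leftrightarrow\cdots\leftrightarrow V_j=Y$, with $j\ge1$, on which every $V_i$ is a parent of $Z$. Here $*\!\!\to$ stands for $\to$ or $\leftrightarrow$. If the edge is not visible, then $Y$ and $Z$ have a hidden common parent in some DAG with that MAG (Zhang 2008, Lemma 10).

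Take the MAG of an admissible DAG with pattern $\mathcal I$. Since (a) fails, $Y$ and $Z$ are adjacent. If the edge is bidirected, or directed and not visible, these results show that $\mathcal I$ is confoundable.

Suppose that the edge is visible, and let $S'$ separate $X$ from $Z$. If $V_1,\ldots,V_{i-1}\in S'$, then $V_i\in S'$, since otherwise $X\,{*\!\!\to}\,V_1\leftrightarrow\cdots\leftrightarrow V_i\to Z$ would be open. So every $V_i$, including $Y$, lies in $S'$. The path from $X$ to $Y$ is then open given $S=S'\setminus\{Y\}$. This is condition (b), a contradiction.

*Row 1.* Choose a regular binary network $M$ with pattern $\mathcal I$ and all entries close to $1/2$. Let $P$ be its law, and let $x$ denote the vector of covariates. Put $e(x)=P(Y=1\mid x)$ and $\mu(x,y)=P(Z=1\mid x,y)$.

Define two further networks. Generate the covariates from $P$ along an admissible complete DAG, take an independent fair $U\in\{-1,1\}$, and set
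$$\Pr(Y=1\mid x,U)=e(x)+U/4,\qquad\Pr(Z=1\mid x,y,U)=\mu(x,y)\pm\{U-E(U\mid x,y)\}/4.$$
Here $E(U\mid x,1)=1/(4e(x))$ and $E(U\mid x,0)=-1/(4(1-e(x)))$. If $P$ is close enough to uniform, all entries lie in $[0.1,0.9]$.

Both networks have observed law $P$, and their effects differ by $E[1/\{8e(1-e)\}]\ge1/2$. One of them, $M^*$, therefore has $|\theta(M^*)-\theta(M)|\ge1/4$. Choose faithful networks on its graph with entries within $n^{-2}$ of those of $M^*$. Their samples are within $O(1/n)$ of $P^n$ in total variation. Along this sequence, a pointwise consistent procedure concentrates at $\theta(M)$, so it errs by more than $1/8$ with probability tending to one.

*Row 3.* Give each vertex of $M^*$ its own $j=\lceil8\log n\rceil$ new hidden root parents. Draw their probabilities uniformly from the interval of length $\sigma$ centered at $1/2$. Draw each entry of the enlarged tables uniformly from the interval of length $\sigma$ centered at the corresponding entry of $M^*$.

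After the new roots are summed out, each entry is a weighted mean of $2^j$ independent draws, with weights at most $0.6^j$. Given the weights, its mean is the entry of $M^*$ and its variance is at most $0.6^j\le n^{-4}$. Hence $E\|P_\eta-P\|$ and $E|\theta(\eta)-\theta(M^*)|$ are $O(n^{-2})$. The argument for Row 1 applies, now with $O(\log n)$ hidden vertices. □
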